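# The Optimal Tracking Error of One-Way Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic power allocation when users have capacity limits and send no messages. The operator posts a price and an inertia weight, as in ADMM, and observes only the total consumption. Let the data drift by $\Delta$ per step, and let $K$ be the price range in units of this drift. We prove that the smallest achievable tracking error has order $\Delta\log K/\log\log K$. If only the sign of the imbalance is observed, the order is $\Delta\log K$, and no master node is needed. With a constant inertia weight, every pricing rule has error of order at least $\Delta K^{1/3}$. The upper bounds allow the clearing price to jump or be non-unique, and a reserve of the same order prevents all shortages after a transient.

## 1. Introduction

Renewable supply changes about as fast as a distributed dispatch algorithm can iterate. Maros and Jaldén [1] give two ADMM schemes for this situation. One tracks the optimum with feasible iterates, but collects messages from the users at every step. The other only broadcasts prices and meters the total load. For this cheaper scheme they identify two obstacles: with box constraints they know no nontrivial tracking bound, and the sign of the imbalance cannot be predicted.

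Other work leaves these obstacles in place. The one-way method OD3 [2] tracks in the absence of box constraints. Safe one-way pricing [3], [4] and allocation from one-bit feedback [5] have been analyzed for static problems. Online methods for constrained problems obtain a contraction by regularizing the dual, and so follow a biased solution [6], [7]. The low-bit method [8] uses messages between nodes.

We determine the best tracking error over all one-way rules for users who respond as in [1], up to a factor that does not depend on the drift or the price range. The main difficulty is that every trial price is acted upon, so a search for the clearing price can itself cause a large error. We control this error through the inertia term.

Several ingredients are borrowed. Analysis in cycles against a frozen problem appears in [9]. Geometric refinement of prices is the idea of cost scaling [10], and skipping scales at which nothing happens is in the spirit of [11]. We also use Lindley's recursion [12], the Frank–Wolfe method [13], and a counting argument of the kind used in data-rate theorems [14].

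## 2. Problem Formulation and Algorithms

There are $N$ users and $R$ suppliers. At time $k$, the optimal allocation $p^{\star k}$ solves

$$
\min_p\ F_k(p)=\sum_{i=1}^N f_i(p_i,k)\quad\text{s.t.}\quad l_i^k\le p_i\le u_i^k,\qquad \sum_{i=1}^N p_i=P^k, \tag{1}
$$

where $p_i\in\mathbb R^R$. The operator posts $\mu^k\in\mathbb R^R$ and $\rho_k\ge0$. Each user then consumes

$$
p_i^k=\operatorname*{argmin}_{l_i^k\le p_i\le u_i^k}\ f_i(p_i,k)-\langle\mu^k,p_i\rangle+\frac{\rho_k}{2}\|p_i-p_i^{k-1}\|_2^2. \tag{2}
$$

We call $\mu^k$ the price; its sign is opposite to that of the multiplier in [1]. The imbalance is $e^k=\sum_i p_i^k-P^k$. Unmarked norms are maximum norms.

A **metered rule** chooses $(\mu^k,\rho_k)$ deterministically from the past totals $\sum_i p_i^j$ and the supplies up to time $k$. Algorithm 1 of [1] is a metered rule with constant $\rho_k$, and dual decomposition is one with $\rho_k=0$.

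A **sign rule** sees only which entries of the past imbalances were positive. If these bits are public, each user can run the rule locally and nothing needs to be broadcast.

Our rules work in cycles. A cycle starts from a known error bound $E$ and is designed to halve it. The next cycle uses the bound $\max(E/2,\Delta/\delta)$, and we take the first bound to be at least $\Delta/\delta$. The drift $\Delta$, the range $K$, and the parameters $s,\eta,\bar T,\gamma,\delta$ are specified in Section 3. Within a cycle we restart the clock and choose units in which $E$ and the strong convexity constant equal one.

For steps with $\rho_k>0$, put $t_k=1/\rho_k$. For each supplier define

$$
T_k=\sum_{j=1}^k t_j,\qquad Z_k(\nu)=\sum_{j=1}^k t_j(\mu^j-\nu).
$$

Thus $Z_k(\nu)$ is the displacement of an unconstrained user with constant marginal cost $\nu$. It is affine in $\nu$ with slope $-T_k$. One step can produce any affine function with a larger $T$. To *set* $Z(\nu)=z$ means to post the price that achieves this.

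Each supplier keeps a price bracket $I=[a,b]$. All brackets have the same width $w$, and all suppliers act in parallel with the same $t_k$.

> **Algorithm A: Sign cycle**
>
> 1. Start with $I=[-K/\delta^2,K/\delta^2]$ and $H=2$.
> 2. *Squeeze$(H)$.* In one step make $Z(a)=H$ and $Z(b)=-H$. Then repeat the following with $t=\eta T/(1-\eta)$, until $T\ge\bar T/2$:
>    - if the last imbalance was $\le0$, post $b$ and replace $a$ by $a+\eta w$;
>    - otherwise, post $a$ and replace $b$ by $b-\eta w$.
> 3. *Finish.* Let $\mathcal B$ be the product of the intervals $[a-w,b+w]$, and let $\mu$ be its center. Repeat $\lceil\gamma^{-2}\rceil+1$ times: post $\mu$ with $\rho=0$, and replace $\mu$ by $(1-\gamma)\mu+\gamma v$. Here $v$ is the vertex of $\mathcal B$ that takes the lower endpoint exactly where the imbalance is positive.

Squeeze shrinks the bracket by a constant factor per step. A metered rule can do better by guessing the marginal cost of the users in the bracket and then certifying the guess. Put $\alpha=\sqrt\delta$ and $\beta=50N^5\sqrt\delta$.

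> **Algorithm B: Metered cycle**
>
> 1. Start with $I=[-K/\delta^2,K/\delta^2]$ and $h=2$.
> 2. While $w\ge\delta^{-2}$, run Algorithm C.
>    - If all suppliers accept, replace $I$ by a subinterval of width $\beta w$ containing $I\cap[\hat\mu-\beta w/2,\hat\mu+\beta w/2]$. Then add $Tw$ to $h$, using the new width.
>    - Otherwise the probe is *rejected*. Run Squeeze$(3h)$, stopping once the width is at most $\beta$ times its initial value. Then replace $h$ by $6h$.
> 3. Run Squeeze$(3h)$ until $T\ge\bar T/2$, and then run Finish.

> **Algorithm C: Probe** ($J=N^2+2N+7$ steps, all with $t=\alpha/w$)
>
> 1. With $c$ the midpoint of $I$, set $Z(c)=h/4$, and then set $Z(c)=-h/4$.
> 2. Post $b$ for $N+1$ steps, recording the increments $d_1,\dots,d_{N+1}$ of the total. The *candidates* are the numbers $b-d_q/(mt)$, $1\le m\le N$, projected onto $I$.
> 3. Post each candidate once. Let $\hat\mu$ be the largest one that raises the total by at most $10N^3\delta$, or $a$ if there is none.
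> 4. Take four steps, with $k$ denoting the current time in each: set $Z(\hat\mu)=h+2\delta k$ (the *up push*); post $\hat\mu$; set $Z(\hat\mu)=-h-2\delta k$ (the *down push*); post $\hat\mu$.
> 5. Let $g_1,g_2,g_3$ be the increments of the total in the last three steps. Accept if $\max(|g_1|,|g_3|)\le20N^4\delta$ or if $|g_2|\le s/4$.

The pushes are needed because a stationary total can hide users moving in opposite directions. Pressing users against their limits exposes this cancellation.

## 3. Tracking Statement

**Assumption 1 (Curvature).** Each $f_i(\cdot,k)$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, in the Euclidean norm. Put $\kappa=L/\sigma$.

**Assumption 2 (Price range).** Problem (1) is feasible and has a clearing price $\mu^{\star k}$ with $\|\mu^{\star k}\|\le D$. That is, $p^{\star k}$ is the response (2) to $\mu^{\star k}$ with $\rho=0$.

**Assumption 3 (Data drift).** From time $k$ to $k+1$, each entry of $l,u,P$ changes by at most $\Delta$. Also $\|\nabla F_{k+1}-\nabla F_k\|\le\sigma\Delta$ on the box at time $k$.

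Assumption 1 is as in [1]. Assumptions 2 and 3 replace the uniqueness of the multipliers and the bounds on the drift of the solution used there. They allow the clearing price to cross its whole range in one step. This can happen when a cheap unit saturates and an expensive one starts.

Put $K=D/(\sigma\Delta)$. A rule may know $N,R,\sigma,L,D,\Delta$ and a bound on the initial error. The initial allocation lies in its box. For each class of rules define

$$
\mathcal E=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\|p^k-p^{\star k}\|.
$$

Below, $C$ denotes constants bounded by polynomials in $N,R,\kappa$. We write $x_k(\mu)$ for the response to $\mu$ with $\rho=0$.

**Lemma 1.** Suppose two feasible problems satisfy Assumption 1 and their data differ by at most $d$ in the sense of Assumption 3. Then their optima differ by at most $Cd$. The same holds for their responses $x(\mu)$, uniformly in $\mu$.

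*Proof.* Both points are fixed points of projected gradient maps with step $1/L$. These are Euclidean contractions with factor $1-1/\kappa$, so it suffices to show that the projections change by at most $Cd$. This is clear for a box.

For the feasible set of (1), the projection of $z$ has entries $\operatorname{clip}(z_i+c)$, with one scalar $c$ per supplier. Changing the limits with $c$ fixed moves each entry by at most $d$. Readjusting $c$ then moves all entries in one direction, by a total of at most $(N+1)d$. ∎

In particular, with two-way messages, one projected gradient step per time step tracks within $C\Delta$. The theorem measures what is lost without them.

**Theorem 1.** Fix $N\ge3$, $R\ge1$ and $\kappa\ge1$. Under Assumptions 1–3, as $K\to\infty$,

$$
\mathcal E_{\rm metered}=\Theta\!\left(\Delta\,\frac{\log K}{\log\log K}\right),\qquad
\mathcal E_{\rm sign}=\Theta(\Delta\log K). \tag{3}
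$$

Every metered rule with $\rho_k\equiv\rho$ has worst-case tracking error at least

$$
\Delta\max\left\{\frac\rho\sigma,\ \frac14\sqrt{\frac{K}{1+\rho/\sigma}}-2\right\}=\Omega(\Delta K^{1/3}). \tag{4}
$$

The constants in the lower bounds are absolute. The upper bounds hold for all $N\ge1$ and $K\ge16$, at every step after a finite transient. Their constant is polynomial in $N,R,\kappa$ for sign rules, and has an extra factor $e^{O(RN^2)}$ for metered rules.

*Proof.* The lower bounds are proved in Section 4. For the upper bounds, let $n=\log K$ for Algorithm A and $n=\log K/\log\log K$ for Algorithm B. Put $\delta=1/(C_*n)$, with $C_*$ chosen below.

In the units of a cycle, the drift is at most $\delta$, the clearing prices have norm at most $K$, and the initial error is at most $1$. It suffices to show that the error stays bounded by a constant during the cycle and ends at most $1/2$. Parts 1–3 do this for Algorithm A. Parts 4 and 5 add what is needed for Algorithm B.

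***Part 1: Constants and a safety invariant.***

Put $Q=3RN^2$. Let $\bar H=2$ for Algorithm A and $\bar H=9\cdot12^Q$ for Algorithm B. We choose $s\le1/2$, then $\bar T\le1$, then $\gamma$ small, and finally $C_*$ large. Put $\eta=s/(4N\bar H)$. Every smallness condition below is polynomial in $N,R,\kappa,\bar H$.

As long as at most $Q$ probes have been rejected, the cycle has lasted at most

$$
\bar k=C'(n+\log(1/\delta))
$$

steps, where $C'$ does not depend on $C_*$ or $K$. Indeed, Squeeze multiplies $w$ by $1-\eta$ per step and stops before $w<1$. Each pass of the loop in Algorithm B multiplies $w$ by at most $\beta\le\delta^{1/4}\le(\log K)^{-1/8}$, so there are $O(n)$ passes.

Hence the total drift $\zeta=\bar k\delta$, and also $\alpha$ and $\beta$, can be made as small as needed by increasing $C_*$, uniformly in $K$.

Write $p^\star,\mu^\star,l,u$ for the quantities at the start of the cycle, and put $\theta=\nabla F_0(p^\star)$. Fix a supplier and omit its index. Define

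$$
\theta_+=\min\{\theta_i:u_i-p_i^\star\ge s\},\qquad
\theta_-=\max\{\theta_i:p_i^\star-l_i\ge s\},
$$

with values $+\infty$ and $-\infty$ for empty sets. Optimality gives $\theta_-\le\mu^\star\le\theta_+$. Call $[a,b]$ *admissible* if $a\le\theta_+$ and $b\ge\theta_-$. The initial bracket is admissible.

We will maintain the following invariant by induction on time:

**(I)** Every current bracket is admissible, and $|Z_j|\le\bar H$ on it for all times $j$ so far.

Under (I) we have $Tw\le2\bar H$. Before the last Squeeze, $w\ge1/\delta$. The stopping rule therefore ensures $T\le\bar T$ until Finish.

The optimality condition of (2) reads

$$
p_i^k=\operatorname{clip}_{[l_i^k,u_i^k]}\big(p_i^{k-1}+t_k(\mu^k-\theta_i)+\xi_i^k\big), \tag{5}
$$

where $\xi^k=t_k(\theta-\nabla F_k(p^k))$. Applying Lemma 1 along $p^{\star0},\dots,p^{\star k}$ gives $\|\xi^k\|\le Ct_k(\|p^k-p^\star\|+1)$. We call $t_k(\mu^k-\theta_i)$ the *input* of user $i$. Let $y^k$ follow (5) with the frozen limits, with $\xi=0$, and with $y^0=p^0$.

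If $\theta_i<\theta_+$, then $y_i^k\le u_i<p_i^\star+s$. If $\theta_i\ge\theta_+\ge a$, the inputs over any interval $(j,k]$ sum to at most $Z_k(a)-Z_j(a)\le2\bar H$. Starting from the last visit to $l_i$, or from time $0$, gives $y_i^k\le p_i^0+2\bar H$. Together with the symmetric lower bounds, this yields $\|y^k-p^\star\|\le3\bar H$.

Clipping is nonexpansive in the maximum norm, jointly in its argument and its limits. Thus $B=\max_{j\le k}\|p^j-y^j\|$ satisfies $B\le\zeta+C\bar T(B+4\bar H)$. For small $\bar T$ and $\zeta$ we obtain

$$
\|y^k-p^\star\|\le3\bar H,\qquad \|p^k-y^k\|\le\frac{s}{4N},\qquad \|\xi^k\|\le C\bar Ht_k. \tag{6}
$$

Since $\|p^{\star k}-p^\star\|\le C\zeta$, invariant (I) bounds the error.

***Part 2: Squeeze preserves (I).***

Suppose Squeeze starts with $2\le H\le\bar H$, with $Tw<2H$, and with all past $|Z_j|\le H$ on an admissible bracket. Posting one endpoint leaves $Z$ unchanged there, and the choice of $t$ preserves $Tw=2H$. So $Z(a)=H$ and $Z(b)=-H$ after every step. Since the brackets are nested, all past $|Z_j|$ remain at most $H$ on them.

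Raising $a$ can destroy admissibility only if $\theta_+\in[a,a+\eta w)$. In that case $Z_k(\theta_+)\ge H-2\eta H$.

Consider a user with $\theta_i\le\theta_+$, and put $z_i=\min(u_i,p_i^0+H)$. By induction on $j$,

$$
y_i^j\ge z_i-\big(H-Z_j(\theta_+)\big).
$$

This holds because the user's inputs dominate the increments of $Z_j(\theta_+)$, and the right side never exceeds $u_i$.

Now $z_i\ge p_i^\star$, and $z_i\ge p_i^\star+s$ for the user defining $\theta_+$. Users with $\theta_i>\theta_+$ have $p_i^\star=l_i\le y_i^k$. By (6),

$$
e^k\ge s-2N\eta H-s/4-\zeta>0.
$$

So the algorithm does not raise $a$ in this case. The argument for $b$ is symmetric.

***Part 3: Finish halves the error.***

At this stage $1\le w\le4\bar H/\bar T$. For each supplier choose $\mu^\circ\in[a,b]\cap[\theta_-,\theta_+]$. Define $p_i'$ to be $u_i$, $l_i$ or $p_i^\star$ according as $\theta_i$ is below, above or equal to $\mu^\circ$.

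Then $\|p'-p^\star\|\le s$ and $p'=\operatorname{clip}(p'+(\mu^\circ-\theta)/L)$. So the contraction defining $x_0(\mu^\circ)$ moves $p'$ by at most $Cs$, and

$$
\|x_0(\mu^\circ)-p^\star\|\le Cs. \tag{7}
$$

Since $x_0$ is $C$-Lipschitz, the error during Finish is at most $Cw$.

Consider the convex function

$$
\varphi(\mu)=\max_{l\le p\le u}\Big\{\big\langle\mu,\textstyle\sum_i p_i-P^0\big\rangle-F_0(p)\Big\}.
$$

Its gradient is the imbalance of $x_0(\mu)$ and is $C$-Lipschitz. Let $\mu^\dagger$ minimize $\varphi$ on $\mathcal B$. Test its optimality against $\mu^\circ-w\operatorname{sign}\nabla\varphi(\mu^\dagger)\in\mathcal B$, and use monotonicity of $\nabla\varphi$:

$$
w\|\nabla\varphi(\mu^\dagger)\|_1\le\langle\nabla\varphi(\mu^\dagger),\mu^\circ-\mu^\dagger\rangle
\le\langle\nabla\varphi(\mu^\circ),\mu^\circ-\mu^\dagger\rangle\le Csw.
$$

The allocation $x_0(\mu^\dagger)$ is optimal for the supply $P^0+\nabla\varphi(\mu^\dagger)$. Lemma 1 gives $\|x_0(\mu^\dagger)-p^\star\|\le Cs$. Fix $s$ so that this is at most $1/8$.

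The observed imbalance differs from $\nabla\varphi(\mu)$ by at most $C\zeta$, and $v$ minimizes the inner product with it over $\mathcal B$. So in each step the gap $G=\varphi(\mu)-\varphi(\mu^\dagger)$ obeys

$$
G^+\le(1-\gamma)G+C\gamma\zeta w+C\gamma^2w^2.
$$

Initially $G\le Cw^2$, so the last posted price has $G\le C(\gamma w^2+\zeta w)$. Strong convexity gives

$$
\tfrac12\|x_0(\mu)-x_0(\mu^\dagger)\|_2^2\le G-\langle\nabla\varphi(\mu^\dagger),\mu-\mu^\dagger\rangle\le G.
$$

The final error is therefore at most $1/8+\sqrt{2G}+C\zeta$. This is at most $1/2$ for small $\gamma$ and $\zeta$, which proves the upper bound for sign rules.

***Part 4: Probes preserve (I).***

Assume that at most $Q$ probes have been rejected so far. We claim that every probe starts with

$$
2\le h\le\bar H/3,\qquad Tw\le h,\qquad |Z_j|\le h+2\delta j\ \text{ on } I \text{ for all past } j. \tag{8}
$$

In steps 1–3 of the probe, $|Z|\le3h/4+J\alpha\le h$ on $I$. In step 4,

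$$
|Z_k(\nu)|\le h+2\delta k+T_k|\nu-\hat\mu|\le3h\qquad(\nu\in I).
$$

Hence Squeeze$(3h)$ meets the hypotheses of Part 2, and both updates of $h$ preserve the last two conditions of (8).

An acceptance replaces $Tw$ by $\beta(Tw+J\alpha)$. It therefore increases $h+Tw$ by at most $2\beta J\alpha=100N^5J\delta$. These increases total at most $100N^5\zeta\le1$. A rejection multiplies $h+Tw$ by at most $12$. Thus $h\le3\cdot12^Q$, proving (8).

It remains to show that acceptance preserves admissibility. During a probe $w\ge\delta^{-2}$, so (6) gives $\|\xi^j\|\le\delta$ for all steps so far. Call a user's distances to its current limits its *upper* and *lower room*. From (5):

**(a)** Each increment of a user is within $\delta$ of its input truncated to its rooms.

**(b)** A user with $\theta_i\le\hat\mu$ and upper room at most $2$ at time $0$ is at its upper limit after the up push. The symmetric statement holds for the down push.

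To see (b), note that the upper room obeys

$$
r^j\le\big(r^{j-1}+2\delta-Z_j(\hat\mu)+Z_{j-1}(\hat\mu)\big)_+.
$$

Induction gives $r^j\le h+2\delta j-Z_j(\hat\mu)$, and the up push makes this bound zero.

Call a user *large* if $\theta_i\in I$ and $u_i-l_i\ge s$. Any other user with $\theta_i\le\hat\mu$ has $u_i-l_i<s$ or $\theta_i<a\le\theta_+$. In both cases (b) applies to it. The same holds symmetrically for $\theta_i\ge\hat\mu$.

Just before the up push, $Z(\hat\mu)\le h/4+J\alpha$. So both pushes give a large user an input of magnitude at least $1-\alpha$. Such a user has lower room at least $s/2$ after the up push. It falls by at least $s/2$ in the down push, and then has upper room at least $s/2$.

We show that on acceptance every large user satisfies

$$
|\theta_i-\hat\mu|\le\beta w/2. \tag{9}
$$

By (a) and (b), no user rises by more than $3\delta$ in the down push. So if a large user exists, $g_2<-s/4$. Acceptance then requires $|g_1|,|g_3|\le20N^4\delta$.

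Suppose $\hat\mu\ge\theta_-$. By (b), all users with $\theta_i>\hat\mu$ are at their lower limits after the down push. Every user therefore contributes at least $-\delta$ to $g_3$. Since $\alpha\le s/2$, the inputs of large users are not truncated in this step, and we obtain

$$
t(\hat\mu-\theta_i)\le21N^4\delta\qquad\text{for every large user.}
$$

Consequently, every user contributes at most $22N^4\delta$ to $g_1$. For large users this follows from the last display. Every other user is at its upper limit or has negative input.

Since $g_1\ge-20N^4\delta$, each contribution is also at least $-22N^5\delta$. So $t(\theta_i-\hat\mu)\le23N^5\delta$ for every large user. As $\delta/t=w\sqrt\delta$, this proves (9). If instead $\hat\mu<\theta_-$, then $\hat\mu\le\theta_+$, and the same argument applies with the two pushes exchanged.

If $\theta_+\in I$, the user defining it is large, so (9) keeps $\theta_+$ in the new bracket. Otherwise $\theta_+>b$ and there is nothing to check. The same holds for $\theta_-$, so the new bracket is admissible.

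***Part 5: At most $Q$ probes are rejected.***

Call a probe *regular* if, for every supplier, none of the numbers

$$
t\operatorname{dist}(\theta_i,I),\qquad t|\theta_i-\theta_{i'}|
$$

lies in $(\delta,10\bar H]$. There are at most $RN^2$ such numbers. Each grows by a factor of at least $1/\beta$ from one probe to the next, and $\delta\beta^{-3}>10\bar H$ for small $\delta$. So at most $3RN^2=Q$ probes are irregular. It suffices to show that a regular probe satisfying (8) is accepted.

Fix a supplier. A user with $t\operatorname{dist}(\theta_i,I)>10\bar H$ receives an input of at least $8\bar H$ towards one limit in every step. Its room on that side is at most $4\bar H$, by admissibility and (6). So it sits at that limit from the first step on, and afterwards moves by at most $\delta$ per step.

Call the other users *near*. Any two of them have $t|\theta_i-\theta_{i'}|\le\alpha+2\delta$, and hence at most $\delta$ by regularity. So there is $\bar\theta\in I$ with $t|\theta_i-\bar\theta|\le2\delta$ for all near users.

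We may assume $|g_2|>s/4$, since otherwise the supplier accepts. Then some near user has a box of width at least $s/(5N)$ throughout the probe. Step 1 gives it that much upper room. It therefore keeps upper room at least $\alpha$ during steps 2 and 3.

In step 2, put $x=t(b-\bar\theta)\in[0,\alpha]$. By (a), a near user with upper room $r$ moves by $\min(x,r)$, up to $3\delta$. Its new room is at most $(r-x)_++4\delta$. Apart from the first step at which $r<x$, its increment is thus within $7N\delta$ of either $x$ or $0$.

Among the $N+1$ steps, one is exceptional for no user. For that step,

$$
|d_q-mx|\le7N^2\delta\qquad\text{for some } 1\le m\le N.
$$

So some candidate $\nu$ has $t|\nu-\bar\theta|\le7N^2\delta$, and it passes the screening in step 3.

Conversely, a candidate $\nu>\bar\theta$ raises the total by at least $t(\nu-\bar\theta)-3N\delta$. Hence $t|\hat\mu-\bar\theta|\le13N^3\delta$. By (a), $|g_1|,|g_3|\le16N^4\delta$, and the supplier accepts.

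Algorithm B therefore maintains (I) and ends within $\bar k$ steps. Part 3 applies and completes the proof of the upper bounds. ∎

**Corollary 1 (No shortages).** Let $\varepsilon$ be the upper bound attained by either rule. Suppose the assumptions also hold for the supply $P^k-N\varepsilon\mathbf 1$, and run the rule on that supply. After the transient, $\sum_i p_i^k\le P^k$ at every step, and $\|p^k-p^{\star k}\|\le C\varepsilon$.

*Proof.* Each entry of the imbalance relative to the reduced supply is at most $N\varepsilon$. Lemma 1 bounds the distance between the two optima. ∎

## 4. Worst-Case Instances

We now prove the lower bounds of Theorem 1. Choose units with $\sigma=\Delta=1$, so that $D=K$. We use one supplier and at most three users. All other coordinates have the box $\{0\}$. A user with cost $p^2/2+cp$ responds with

$$
p^k=\operatorname{clip}\frac{\rho_kp^{k-1}+\mu^k-c}{1+\rho_k}. \tag{10}
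$$

An *attack* starts with all boxes equal to $\{0\}$ and depends on a cost parameter $\theta\in[0,K/2]$. Afterwards we return the supply and the boxes to zero at the allowed speed. We then spend $\lceil K\rceil$ steps moving $\theta$ to its next value.

The totals are zero during these steps, so the history before an attack does not depend on its $\theta$. Thus an error that can be forced in one attack can be forced infinitely often. Since the rule is deterministic, the construction defines a fixed instance.

**The lower bounds in (3).** Fix an integer $n\le K/2$ and let $P=0$. Users 1 and 2 have costs $p^2/2+(\theta-n)p$ and $p^2/2+(\theta+n)p$. At step $j=1,\dots,n$, both have the box $[-j,j]$. User 3 is an inflexible load with box $\{\omega_j\}$, where $\omega_j\in[0,1)$ rounds the total up to an integer.

The optimum has $p_1^\star=j-\omega_j$ and $p_2^\star=-j$, with clearing price $\theta-n+j-\omega_j$. So Assumptions 1–3 hold.

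Each total takes one of at most $4n+1$ values. Over all possible observations, a metered rule can therefore post at most $M=n(4n+1)^n$ different prices during the attack. A sign rule can post at most $M=2^n$. If $8n^2M<K/2$, choose $\theta$ at distance at least $4n^2$ from all these prices.

Consider the difference $p_1-p_2\ge0$ in (10).

- If $1+\rho_j\ge2n$, it grows by at most $1$.
- If $1+\rho_j<2n$, then $|\mu^j-\theta|\ge2n(1+\rho_j)$. Both users reach the same limit, and the difference is zero.

After $n$ steps the difference is at most $n$, whereas $p_1^\star-p_2^\star\ge2n-1$. The error is at least $(n-1)/2$. The condition $16n^2M<K$ permits $n$ of order $\log K/\log\log K$ for metered rules, and of order $\log K$ for sign rules. ∎

**The lower bound (4).** First let $P=0$, and at time $j$ give two users the costs $p^2/2\mp jp$ and the box $[-j,j]$. The optimum is $(j,-j)$, with clearing price $0$. By (10), the lag $\ell_j=2j-(p_1^j-p_2^j)$ satisfies

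$$
\ell_j\ge\frac{\rho}{1+\rho}(\ell_{j-1}+2)
$$

whatever the prices are. So $\liminf\ell_j\ge2\rho$, and the tracking error is at least $\rho$.

Next let $m\ge1$ be an integer with $64m^2(1+\rho)<K$. Users 1 and 2 have costs $p^2/2$ and $p^2/2+\theta p$. The attack has three phases, each run at unit speed:

1. Open the box of user 1 to $[0,2m]$.
2. Open the box of user 2 to $[0,4m]$.
3. Raise the supply from $0$ to $4m$.

A clearing price in $[0,\theta+2m]$ exists throughout.

Simulate the rule with user 2 held at zero, and list its $8m$ prices in phases 2 and 3. Since $8m\cdot4m(1+\rho)<K/2$, we can choose $\theta$ so that none lies in $[\theta,\theta+4m(1+\rho)]$.

The real run agrees with the simulation until a listed price exceeds $\theta$. At that step both users jump to their upper limits. In phase 2, user 1 then has error $2m$. In phase 3, user 2 has error at least $2m$, because $p_2^\star\le2m$.

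If no listed price exceeds $\theta$, user 2 ends at $0$ while $p_2^\star=2m$. So the error reaches $2m$ in every case. Taking the largest allowed $m$ gives the second term of (4). Separating the cases $\rho\ge K^{1/3}$ and $\rho<K^{1/3}$ gives the order $K^{1/3}$. ∎

## 5. Conclusions

One-way communication suffices to track a box-constrained dispatch and, with a reserve, to avoid shortages. Giving up messages from the users costs a factor of order $\log K/\log\log K$ in tracking error. Observing only the sign of the imbalance raises this factor to $\log K$. Neither order is attainable with a constant inertia weight, so the one-way scheme of [1] cannot reach them under any tuning.

The orders are sharp in $K$ for fixed $N$, $R$ and $\kappa$. We have not determined the best dependence on these three parameters, and the constant for the metered rule is exponential in the system size. The lower bounds are proved for deterministic rules.
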